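\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\ID}{ID}

\title{Coloring Fast by Counting Your Neighbors' Colors Modulo Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halld\'orsson, Kuhn, Maus and Nolin [DISC '20] proved that a distance-$2$ coloring with $\Delta^2+1$ colors can be computed in $O(\log n)$ CONGEST rounds with high probability. We give a short, self-contained proof. A parity sketch lets each node sample a free color in four rounds with constant probability, so the textbook random color trial applies, with no slack generation or almost-clique decomposition. Using a known network decomposition as a black box, we also obtain their second bound in its later form, $O(\log\Delta)+\poly\log\log n$.
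\end{abstract}

\section{Introduction}

A \emph{distance-$2$ coloring}, or \emph{d2-coloring}, of a graph $G=(V,E)$ gives different colors to any two nodes at distance at most $2$. It is thus a proper coloring of the square $G^2$. If $G$ has maximum degree $\Delta$, then $G^2$ has maximum degree at most $\Delta^2$, and the greedy algorithm needs at most $\Delta^2+1$ colors.

We want such a coloring in the CONGEST model. The network is $G$ itself, its $n$ nodes have distinct $O(\log n)$-bit identifiers, and an edge carries $O(\log n)$ bits in each direction per synchronous round. Nodes know $n$ and $\Delta$ and have private random bits.

The main theorem of Halld\'orsson, Kuhn, Maus and Nolin~\cite{HKMN20} is that $O(\log n)$ rounds suffice. For ordinary coloring this bound has a classical short proof: uncolored nodes keep trying random colors that their neighbors have not taken~\cite{Luby93,Joh99}. At distance $2$, a node would have to learn up to $\Delta^2$ colors through only $\Delta$ edges before it knew which colors are free. We show that the classical algorithm can be run anyway, because sampling a free color is much cheaper than learning all of them.

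\subparagraph*{Distributed distance-2 coloring}
Halld\'orsson, Kuhn and Maus~\cite{HKM20} gave an $O(\log\Delta\cdot\log n)$-round algorithm. The $O(\log n)$-round algorithm of~\cite{HKMN20} splits $G^2$ into sparse nodes and almost-cliques. Sparse nodes gain spare colors from a random trial, which is called slack generation. Dense nodes receive color proposals from other members of their almost-clique, and a separate procedure lets the last uncolored nodes learn their free colors.

Flin, Halld\'orsson and Nolin later reached $O(\log^6\log n)$ rounds~\cite{FHN23} and then $O(\log^4\log n)$ rounds~\cite{FHN24}. Both algorithms also use slack generation and an almost-clique decomposition, with several further stages. These papers contain color samplers for special situations, namely nodes in almost-cliques~\cite{FHN23} and nodes of polylogarithmic degree~\cite{FHN24}. Like them, we count neighbors with multiplicity. Halld\'orsson and Nolin~\cite{HN21} give a sampler for nodes that have a constant fraction of the colors to spare.

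\subsection{Contributions}

Our contribution is a simpler proof; the round complexities below are known. We assume $\Delta\ge2$ throughout, since a matching can be colored by comparing identifiers.

\begin{theorem}\label{thm:main}
A randomized CONGEST algorithm finds a d2-coloring with $\Delta^2+1$ colors within $O(\log n)$ rounds, with high probability. Its messages have $O(\log\Delta)$ bits and it does not use identifiers.
\end{theorem}

Section~\ref{sec:log} proves this from a counting inequality and pairwise independent hashing. The algorithm is a single seven-round loop, the same for all nodes and all $\Delta$. The analysis uses no concentration inequality and no cited result.

The sampler is the \textsc{FindAny} routine of King, Kutten and Thorup~\cite{KKT15}, who use it to find an edge leaving a tree. The way we apply it is close to the duplicate-finding method of Jowhari, Sa\u{g}lam and Tardos~\cite{JST11}, who sample from a frequency vector minus the all-ones vector; see also Magen~\cite{Mag24} on finding missing items. What we add is the observation that counting colors modulo two approximates the set of free colors within a factor of two (Lemma~\ref{lem:count}), and that this suffices for d2-coloring. We are not aware of an earlier use of it in distributed coloring.

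The same loop gives the second result of~\cite{HKMN20}.

\begin{theorem}\label{thm:sub}
A randomized CONGEST algorithm finds a d2-coloring with $\Delta^2+1$ colors within $O(\log\Delta)+\poly\log\log n$ rounds, with high probability.
\end{theorem}

Section~\ref{sec:sub} proves this from two cited tools: the bounded differences inequality and a network decomposition. The original bound has $2^{O(\sqrt{\log\log n})}$ as its second term because it uses the decomposition of~\cite{GP19} as a black box. We use the later one of Maus and Uitto~\cite{MU21}, who already noted that it improves this term.

\section{Logarithmic Time Algorithm}\label{sec:log}

\subparagraph*{Notation}
The set of colors is $Q=\{0,1,\dots,\Delta^2\}$. We write $N(v)$ for the set of neighbors of $v$ in $G$, and $N[v]=N(v)\cup\{v\}$. Neighbors in $G^2$ are called \emph{d2-neighbors}, and uncolored nodes are called \emph{live}. ``With high probability'' means with probability $1-O(n^{-\gamma})$, where $\gamma\ge1$ is an arbitrary constant, fixed from now on.

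Let $\Gamma_v$ be the \emph{multiset} obtained by listing $N[w]\setminus\{v\}$ for every $w\in N(v)$. Its entries are exactly the d2-neighbors of $v$, possibly repeated, and
\[
|\Gamma_v|=\sum_{w\in N(v)}|N(w)|\le\Delta^2 .
\]
Given a partial coloring and a live node $v$, let $d_v$ be the number of live entries of $\Gamma_v$, and let $m_v(c)$ be the number of entries of color $c$. Both are counted with multiplicity. The \emph{palette} and the \emph{parity palette} of $v$ are
\[
\psi_v=\{c\in Q: m_v(c)=0\},\qquad P_v=\{c\in Q: m_v(c)\text{ is even}\}.
\]

\subsection{Overview}

Each neighbor $w$ of $v$ knows the colors used in $N[w]$. The palette is the complement of the \emph{union} of these color sets, while the parity palette is the complement of their \emph{symmetric difference}. A symmetric difference is a sum over $\mathbb F_2$, so $v$ can sample from $P_v$ by adding up short sketches sent by its neighbors.

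The set $P_v$ contains $\psi_v$, but it also contains the colors that occur $2,4,\dots$ times in $\Gamma_v$. Each of these uses up at least two entries of $\Gamma_v$, and so forces one more color to be free. Hence more than half of $P_v$ is free. A color that is not free is rejected when $v$ proposes it.

\subsection{Algorithm Description}

Every node keeps track of the colors of its neighbors in $G$. It answers their requests whether or not it is colored itself.

\medskip
\noindent\textbf{Algorithm} \textsc{Parity-Color}. Repeat the following \emph{iteration} $\lceil64(\gamma+1)\ln n\rceil$ times.
\begin{enumerate}\itemsep0pt
\item Each live node becomes \emph{active} independently with probability $1/2$.
\item Each active node $v$ runs \textsc{Sample}$(v)$. If this returns a color $c_v$, then $v$ \emph{proposes} $c_v$ to its neighbors.
\item A neighbor $w$ \emph{objects} if some node of $N[w]\setminus\{v\}$ has color $c_v$ or proposes $c_v$.
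\item If no neighbor objects, then $v$ adopts $c_v$ and tells its neighbors.
\end{enumerate}

Let $\ell=\lceil\log_2|Q|\rceil+1$. We identify the integers $0,\dots,2^\ell-1$ with $\ell$-bit strings and with the elements of the field $\mathbb F_{2^\ell}$.

\medskip
\noindent\textbf{Algorithm} \textsc{Sample}$(v)$.
\begin{enumerate}\itemsep0pt
\item Node $v$ draws $a,b\in\mathbb F_{2^\ell}$ independently and uniformly, and sends them to its neighbors. They define the function $h(c)=ac+b$ and the nested sets
\[
Q_i=\{c\in Q: h(c)<2^i\},\qquad i=0,\dots,\ell .
\]
\item Each neighbor $w$ returns one bit for each $i$: the parity of the number of nodes in $N[w]$ whose color is in $Q_i$. Node $v$ adds $|Q_i|$ to the bits it receives for $i$, and calls the sum modulo two $\pi_i$.
\item Node $v$ sends its neighbors the smallest $i$ with $\pi_i=1$. If there is none, it gives up.
\item Each neighbor $w$ returns the bitwise XOR of the colors of those nodes in $N[w]$ whose color is in $Q_i$. Node $v$ computes the XOR of all these answers and all elements of $Q_i$. It returns the result if it lies in $Q$, and gives up otherwise.
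\end{enumerate}

\paragraph{Complexity}
An iteration takes seven rounds: four to sample, and one each to propose, object and announce. Messages have $O(\ell)=O(\log\Delta)$ bits. The requests of $v$ and their answers use only edges incident to $v$, so each edge serves only its two endpoints, and all nodes can run at once.

\subsection{The Parity Palette}

\begin{lemma}\label{lem:count}
In any partial coloring, every live node $v$ satisfies $|\psi_v|\ge d_v+1$ and $|P_v|<2|\psi_v|$.
\end{lemma}

\begin{proof}
Count the colored entries of $\Gamma_v$. Every color outside $\psi_v$ occurs at least once, and those in $P_v\setminus\psi_v$ occur at least twice. Therefore
\[
\bigl(\Delta^2+1-|\psi_v|\bigr)+|P_v\setminus\psi_v|\ \le\ \sum_{c\in Q}m_v(c)\ \le\ \Delta^2-d_v .
\]
This rearranges to $|\psi_v|\ge d_v+1+|P_v\setminus\psi_v|$, which gives both claims.
\end{proof}

\subsection{Correctness}

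We first state the guarantee of the sampler and deduce the theorem. The guarantee is proved in Section~\ref{sec:sample}.

\begin{lemma}\label{lem:sample}
Fix a partial coloring and a live node $v$. For each $c\in\psi_v$, \textsc{Sample}$(v)$ returns $c$ with probability at least $1/(16|\psi_v|)$.
\end{lemma}

Once the partial coloring is fixed, the output of \textsc{Sample}$(v)$ depends only on the random bits of $v$. Different nodes thus make independent proposals, and the classical argument~\cite{Luby93} applies.

\begin{lemma}\label{lem:progress}
From any partial coloring, an iteration colors each live node $v$ with probability at least $1/64$. This remains true if a fixed set of other nodes is forced to stay inactive.
\end{lemma}

\begin{proof}
Condition on the random choices of all nodes other than $v$, and let $A$ be the number of active d2-neighbors of $v$. At least $|\psi_v|-A$ colors of $\psi_v$ are proposed by none of them. If $v$ is active and samples one of these colors, it adopts it. By Lemma~\ref{lem:sample}, this has probability at least
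\[
\frac12\cdot\frac{|\psi_v|-A}{16|\psi_v|}.
\]
By Lemma~\ref{lem:count}, $\E[A]\le d_v/2<|\psi_v|/2$. Taking expectations gives the bound $1/64$.
\end{proof}

\noindent\textbf{Theorem~\ref{thm:main} (restated).}
\emph{With high probability, \textsc{Parity-Color} finds a d2-coloring with $\Delta^2+1$ colors. It takes $O(\log n)$ rounds, sends $O(\log\Delta)$-bit messages, and uses no identifiers.}

\begin{proof}
Every d2-neighbor of $v$ lies in $N[w]$ for some $w\in N(v)$. If it has or proposes $c_v$, then $w$ objects. The partial coloring is therefore always proper on $G^2$. By Lemma~\ref{lem:progress} and a union bound, some node is live after $t=\lceil64(\gamma+1)\ln n\rceil$ iterations with probability at most $ne^{-t/64}\le n^{-\gamma}$. These iterations take $7t$ rounds, with $O(\log\Delta)$-bit messages that contain no identifiers.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:sample}}\label{sec:sample}

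Consider the sums that $v$ forms in Steps 2 and 4. A color $c'\in Q_i$ enters them $m_v(c')$ times through the neighbors and once through $v$. It cancels unless $m_v(c')$ is even. Hence $\pi_i=|P_v\cap Q_i|\bmod2$, and Step 4 computes the XOR of the elements of $P_v\cap Q_i$.

The rest is the isolation argument of~\cite[Lemma~4]{KKT15}, applied to a prescribed element $c\in\psi_v\subseteq P_v$. Let $M=|P_v|$. Since $1\le M\le2^{\ell-1}$, there is a $j\in\{0,\dots,\ell\}$ such that $p=2^{j-\ell}$ satisfies $1/(4M)<p\le1/(2M)$. For $c'\ne c$, the pair $(h(c),h(c'))$ is uniform on $\mathbb F_{2^\ell}^2$. It follows that
\[
\Pr\bigl[P_v\cap Q_j=\{c\}\bigr]\ \ge\ \Pr[c\in Q_j]-\sum_{c'\in P_v\setminus\{c\}}\Pr[c,c'\in Q_j]\ =\ p-(M-1)p^2\ \ge\ \frac p2\ >\ \frac1{8M}.
\]
When $P_v\cap Q_j=\{c\}$, we have $\pi_j=1$, and for every $i\le j$ the set $P_v\cap Q_i$ is empty or equal to $\{c\}$. The index chosen in Step 3 then has $P_v\cap Q_i=\{c\}$, and Step 4 returns $c$. Finally, $1/(8M)>1/(16|\psi_v|)$ by Lemma~\ref{lem:count}. \qed

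\medskip
This completes the proof of Theorem~\ref{thm:main}.

\section{Sub-Logarithmic Time Algorithm}\label{sec:sub}

\noindent\textbf{Theorem~\ref{thm:sub} (restated).}
\emph{A randomized CONGEST algorithm finds a d2-coloring with $\Delta^2+1$ colors within $O(\log\Delta)+\poly\log\log n$ rounds, with high probability.}

\medskip
Like~\cite{HKMN20}, we use shattering~\cite{Beck91,BEPS16}: a first phase leaves only small live components, and a second phase colors them. Here both phases run the iteration of Section~\ref{sec:log}. We do not need to split the nodes by degree, learn lists of colors, shorten identifiers or colors, or derandomize. Throughout, let $s=\lceil(\gamma+1)\ln n\rceil$.

\subsection{Preshattering: Algorithm and Proofs}

A \emph{ranked iteration} is an iteration in which conflicts are won by the node of smaller live degree. First, each node $w$ tells its neighbors how many nodes of $N[w]$ are live, from which each live node $v$ computes $d_v$. The \emph{rank} of $v$ is the pair $(d_v,\ID(v))$, ordered lexicographically, and $v$ attaches it to its proposal. A neighbor $w$ now objects exactly when some node of $N[w]\setminus\{v\}$ has color $c_v$, or proposes $c_v$ and has smaller rank than $v$. The coloring stays proper, because of two d2-neighbors with the same proposal, the one of larger rank is rejected.

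The preshattering phase consists of $T=\lceil80(4\ln\Delta+1)\rceil$ ranked iterations, and takes $O(\log\Delta)$ rounds.

Priorities in color trials, and exposing the nodes in priority order, are standard~\cite{BEPS16,HKNT22}. Ranking by degree limits the total harm that one node can do to the others. This gives a joint bound for all sets of nodes, where shattering arguments usually treat only well-separated sets (see~\cite{DGHMN26}).

\begin{lemma}\label{lem:joint}
For any partial coloring and any set $S$ of live nodes, a ranked iteration leaves all of $S$ live with probability at most $e^{-|S|/80}$.
\end{lemma}

\begin{proof}
Let $x_u\in\{0,1\}$ indicate that the live node $u$ is active. Let $B_v$ be the set of live d2-neighbors of $v$ of smaller rank, so that $|B_v|\le d_v<|\psi_v|$. Define
\[
z_v=x_v\Bigl(1-\frac1{|\psi_v|}\sum_{u\in B_v}x_u\Bigr)\in[0,1],\qquad Z=\sum_{v\in S}z_v .
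\]
Fix all the $x_u$, and expose the proposals in order of increasing rank. The outcome for $v$ is determined at its turn. Whatever was exposed earlier, Lemma~\ref{lem:sample} shows that $v$ is colored with probability at least $z_v/16$. Averaging over the $x_u$,
\[
\Pr[\text{all of $S$ stays live}]\ \le\ \E\Bigl[\prod_{v\in S}(1-z_v/16)\Bigr]\ \le\ \E\bigl[e^{-Z/16}\bigr].
\]
By independence $\E[z_v]\ge1/4$, so $\E[Z]\ge|S|/4$. Changing $x_u$ changes $Z$ by at most
\[
\beta_u=\mathbf 1[u\in S]+\sum_{v\in S:\,u\in B_v}\frac1{|\psi_v|}.
\]
This sum has at most $d_u$ terms, and in each of them $|\psi_v|>d_v\ge d_u$ by the choice of ranks. Hence $\beta_u\le2$. Also $\sum_u\beta_u=|S|+\sum_{v\in S}|B_v|/|\psi_v|\le2|S|$, and so $\sum_u\beta_u^2\le4|S|$. Proposition~\ref{prop:bd} with $\lambda=-1/16$ gives
\[
\E\bigl[e^{-Z/16}\bigr]\le\exp\Bigl(-\frac{|S|}{64}+\frac{|S|}{512}\Bigr)\le e^{-|S|/80}.\qedhere
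\]
\end{proof}

\begin{lemma}\label{lem:shatter}
Let $U$ be the set of nodes that are live after preshattering. With probability at least $1-n^{-\gamma}$, every component of $G^2[U]$ has fewer than $s$ nodes.
\end{lemma}

\begin{proof}
A component with at least $s$ nodes contains a connected set of exactly $s$ nodes. Such a set is the vertex set of a walk of length $2(s-1)$ in $G^2$, obtained by traversing a spanning tree. There are therefore at most $n\Delta^{4s}$ such sets. Applying Lemma~\ref{lem:joint} to each iteration, conditioned on the past, shows that a fixed one stays entirely live with probability at most $e^{-sT/80}\le\Delta^{-4s}e^{-s}$. The union bound gives $ne^{-s}\le n^{-\gamma}$.
\end{proof}

\subsection{Postshattering: Algorithm and Proofs}

Theorem~\ref{thm:sub} follows from Lemma~\ref{lem:shatter} and the next lemma.

\begin{lemma}\label{lem:post}
Let $U$ be the set of live nodes of a proper partial d2-coloring with colors from $Q$. If every component of $G^2[U]$ has fewer than $s$ nodes, then the coloring can be completed in $O(\log\Delta)+\poly\log\log n$ rounds, with probability at least $1-n^{-\gamma}$.
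\end{lemma}

We use the following result as a black box.

\begin{theorem}[{\cite[Theorem~3.4]{MU21}}, with cluster distance $4$]\label{thm:nd}
Consider a network with at most $N$ nodes, distinct identifiers of $L=O(N)$ bits, and $O(L)$-bit messages. A deterministic algorithm partitions the nodes into clusters, and the clusters into $O(\log N)$ numbered classes, in $\poly\log N$ rounds, such that:
\begin{enumerate}\itemsep0pt
\item Distinct clusters of the same class are at distance more than $4$.
\item Each cluster is contained in a rooted tree of the network of depth $\poly\log N$, and each edge lies in at most $\poly\log N$ of these trees. Nodes know their cluster and class, the trees that use their incident edges, and the directions to the roots.
\end{enumerate}
\end{theorem}

\subsubsection{Step 1: Connecting and Decomposing the Components}

As in~\cite{HKMN20}, we add a few relay nodes to make each component connected in $G$.

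\begin{lemma}\label{lem:connect}
Under the assumptions of Lemma~\ref{lem:post}, a subgraph $K$ of $G$ containing $U$ can be computed in $O(1)$ rounds, such that:
\begin{enumerate}\itemsep0pt
\item Any two d2-neighbors in $U$ are at distance at most $4$ in $K$.
\item Each component of $K$ meets only one component of $G^2[U]$ and has at most $s^2$ nodes.
\end{enumerate}
\end{lemma}

\begin{proof}
Each node $w$ with $N[w]\cap U\neq\emptyset$ picks a node $\rho(w)$ of this set and sends its identifier to all neighbors. Each $v\in U$ goes through the distinct nodes $y\ne v$ in $\{\rho(w):w\in N[v]\}$. For each of them, it picks one $w\in N[v]$ with $\rho(w)=y$ and marks the path $v,w,y$, which is a single edge if $w\in\{v,y\}$. Marking takes one bit from $v$ to $w$ and one bit from $w$ to $\rho(w)$. Let $K$ consist of $U$ and the marked paths.

Two d2-neighbors in $U$ lie in a common set $N[w]$. Each of them equals $\rho(w)$ or is joined to it by a marked path, which proves the first claim.

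Every edge of $K$ has an endpoint in $U$, so consecutive nodes of $U$ on a path of $K$ are d2-neighbors. A component of $K$ therefore meets only one component of $G^2[U]$. It has fewer than $s$ nodes of $U$, each of these marks fewer than $s$ paths, and each path adds at most one node.
\end{proof}

We apply Theorem~\ref{thm:nd} to all components of $K$ in parallel, with $N=s^2$ and $L=\Theta(\log n)$. By convergecast and broadcast on their trees, taking turns on shared edges, all clusters can then compute the bitwise AND of $O(\log n)$-bit strings held by their members in $\poly\log\log n$ rounds. Fix an integer $D=\poly\log\log n$ that bounds both this time and the number of classes, and that satisfies $D\ge128\ln(4s)$.

\subsubsection{Step 2: Coloring the Clusters}

We use an idea of Ghaffari~\cite{Gha19}: run many copies of an algorithm with short messages, and let each cluster keep a copy that succeeded. The unranked iteration of Section~\ref{sec:log} sends $O(\log\Delta)$-bit messages, so $k=\lceil\ln n/\ln\Delta\rceil$ copies fit in the bandwidth. A \emph{stage} consists of three steps and takes $O(D)$ rounds.
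\begin{enumerate}\itemsep0pt
\item A cluster is \emph{ready} if none of its live nodes has a live d2-neighbor in a smaller class. To test this, each node $w$ of $G$ reports to its neighbors the smallest class of a live node in $N[w]$, and each cluster computes one AND.
\item The network $G$ runs $k$ independent copies of $D$ unranked iterations, in which only nodes of ready clusters may become active. Each copy extends the current coloring with its own tentative colors.
\item Each ready cluster finds the copies that colored all its live nodes, by an AND of $k$-bit strings. If there are any, these nodes permanently adopt and announce their colors from the first such copy. All other tentative colors are discarded.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:post}]
Live nodes in different ready clusters are never d2-neighbors. For clusters of the same class, this follows from the first items of Theorem~\ref{thm:nd} and Lemma~\ref{lem:connect}. For different classes, it follows from the definition of ready. Since each copy maintains a proper coloring, the permanent coloring stays proper.

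Fix a component $C$ of $G^2[U]$. By Lemma~\ref{lem:connect}, a cluster that meets $C$ has all its live nodes in $C$. Call a stage \emph{good} if some copy colors all live nodes of $C$ that lie in ready clusters, and \emph{bad} otherwise. By Lemma~\ref{lem:progress}, whatever happened earlier, a stage is bad with probability at most
\[
\bigl(se^{-D/64}\bigr)^k\le\tfrac14\,e^{-kD/128}.
\]
Among the clusters with a live node in $C$, those of the smallest class are ready, and a good stage finishes them. Hence $D$ good stages finish $C$.

We run $2r$ stages, where $r=D+\lceil128(\gamma+1)(\ln\Delta)/D\rceil$. If $C$ is not finished, at least $r$ stages were bad, which has probability at most
\[
\binom{2r}{r}4^{-r}e^{-kDr/128}\ \le\ e^{-(\gamma+1)k\ln\Delta}\ \le\ n^{-\gamma-1}.
\]
A union bound over at most $n$ components gives the success probability. Step 1 takes $\poly\log\log n$ rounds, and the stages take $O(rD)=O(\log\Delta+D^2)$ rounds.
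\end{proof}

\appendix
\section{Concentration Bound}

We use the bounded differences inequality only in Lemma~\ref{lem:joint}, in its exponential moment form.

\begin{proposition}[{\cite{McD89}; see the proof of \cite[Theorem~6.2]{BLM13}}]\label{prop:bd}
Let $Z$ be a real function of finitely many independent random variables $x_u$. Suppose that changing only $x_u$ changes $Z$ by at most $\beta_u$. Then, for every real $\lambda$,
\[
\E\bigl[e^{\lambda Z}\bigr]\le\exp\Bigl(\lambda\,\E[Z]+\frac{\lambda^2}{8}\sum_u\beta_u^2\Bigr).
\]
\end{proposition}

\end{document}
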